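# Existence of High Dimensional Doubly Robust Logistic Regression: A Model-Free Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the debiased and doubly robust (DDR) estimator of Chakrabortty, Lu, Cai and Li (2019) exists. For a binary outcome missing at random, it is an $L_1$-penalized logistic regression on pseudo outcomes that can fall outside $[0,1]$. Its objective can therefore be unbounded below, even with a positive penalty.

For Gaussian covariates, we find the exact ratio $d/n$ at which the unpenalized estimator ceases to exist. We also locate the penalty at which the regularization path ends, for any growth of $d$. When $d\gg n$, this penalty is an explicit multiple of $\sqrt{2\log(d/n)/n}$. The propensity score and the outcome regression may be *arbitrary* functions of all the covariates. In particular, we extend the Candès–Sur phase transition to arbitrary outcome mechanisms. The main tool is a coupling theorem: every Gaussian design with finitely valued labels is close in operator norm to one whose labels depend on a bounded number of linear indices.

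## 1. Introduction

A convenient way to handle missing outcomes is to replace them by doubly robust pseudo outcomes and run a complete-data procedure. Chakrabortty, Lu, Cai and Li (2019), henceforth CLCL, develop this approach for high dimensional, model-free parameters. They observe that the replacement leaves the curvature of the loss unchanged, so that Lasso theory and algorithms carry over.

The replacement does change the slope of the loss at infinity. For the logistic loss, this slope decides whether there is an estimator at all. We first describe the setting and then state the question.

### 1.1. Problem Setup and the DDR Estimator

We observe $n$ i.i.d. copies of $Z=(T,TY,X)$, where $Y\in\{0,1\}$, $X\in\mathbb R^p$, and $T$ indicates that $Y$ is observed. Put $\pi(X)=\mathbb P(T=1\mid X)$ and $m(X)=\mathbb E(Y\mid X)$. Throughout, $T$ and $Y$ are independent given $X$, and $\pi\ge\delta$ for a constant $\delta>0$.

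Let $\Psi=(1,X')'\in\mathbb R^d$ and $b(x)=\log(1+e^x)$. The target $\theta_0$ minimizes $\mathbb E\{b(\Psi'\theta)-Y\Psi'\theta\}$, whether or not a logistic model holds. Given nuisance estimates $\widehat\pi_i$ and $\widehat m_i$, define

$$
\widetilde Y_i=\widehat m_i+\frac{T_i}{\widehat\pi_i}(Y_i-\widehat m_i),\qquad
\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\{b(\Psi_i'\theta)-\widetilde Y_i\Psi_i'\theta\}.
$$

The DDR estimator $\widehat\theta(\lambda)$ minimizes $\mathcal L_n(\theta)+\lambda\|\theta\|_1$.

### 1.2. The Existence Problem

With complete data the loss is nonnegative, so a minimizer exists for every $\lambda>0$. If $\widehat\pi_i<1$ and $0<\widehat m_i<1$, however, every complete case has $\widetilde Y_i\notin[0,1]$. Its contribution to the loss is then unbounded below. We ask:

*For which $n$, $d$ and $\lambda$ does the DDR estimator exist?*

In keeping with the framework of CLCL, we want an answer that assumes no model for $\pi$ or $m$.

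### 1.3. Related Literature and Summary of Contributions

For complete data and $\lambda=0$, existence is a question of linear separability. Cover (1965) found the threshold $d/n=1/2$ for random labels. Candès and Sur (2020) found it for the logistic model with Gaussian covariates, by a conic argument that we follow in part.

Later work treats other links and designs (Montanari et al., 2019; Tang and Ye, 2020) and proves universality (Montanari and Saeed, 2022; Dandi et al., 2023). These results assume that labels depend on finitely many projections, or that the design satisfies a central limit condition within classes. Sterzinger and Kosmidis (2023) study outcomes shrunk *into* $(0,1)$, which removes separation.

That doubly robust estimates can leave the range of the outcome is well known (Robins et al., 2007). Jiang et al. (2022) analyze a scalar doubly robust estimator with $d\asymp n$, where existence concerns the nuisance fits. We know of no earlier threshold for regression on doubly robust pseudo outcomes. Nor do we know of one for arbitrary $m$, even with complete data.

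**Main contributions.**

1. We show that arbitrary labels on a Gaussian design reduce to multi-index labels, up to a small operator-norm error (Theorem 2.1).
2. We obtain sharp thresholds for the unpenalized DDR, complete case and complete data estimators (Theorems 3.1 and 3.2).
3. We locate the end of the DDR regularization path (Theorem 4.1 and Corollary 4.1).

**Organization.** Section 2 gives the two ingredients of our approach. Sections 3 and 4 treat the unpenalized and penalized estimators. Section 5 gives an example and Section 6 a discussion. All proofs are in the Supplementary Material.

## 2. Strategy: A Deterministic Criterion and a Reduction to Multi-Index Models

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|V\|_{L_k}=(\mathbb E\|V\|^k)^{1/k}$. On $\mathbb R^n$ we use $\langle x,y\rangle_n=x'y/n$ and its norm $\|\cdot\|_n$. Bold letters stack the $n$ observations as rows. The variable $G\sim N(0,1)$ is independent of everything else. The dimension and the law of $Z$ may change with $n$, and "w.h.p." means with probability tending to one.

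### 2.1. The Critical Penalty

Define

$$
R_n(\theta)=\max_{\mu\in[0,1]^n}\langle\mu-\widetilde{\mathbf Y},\boldsymbol\Psi\theta\rangle_n,\qquad
\lambda_c=\min_{\mu\in[0,1]^n}\Big\|\frac1n\sum_{i=1}^n(\mu_i-\widetilde Y_i)\Psi_i\Big\|_\infty .
$$

**Lemma 2.1 (Deterministic criterion).** *We have $0\le\mathcal L_n-R_n\le\log2$ and $\min_{\|\theta\|_1\le1}R_n(\theta)=-\lambda_c$. Hence $\widehat\theta(\lambda)$ exists if $\lambda>\lambda_c$, and the objective is unbounded below if $0\le\lambda<\lambda_c$.*

**Remark 2.1.** Taking $\mu_i=b'(\Psi_i'\theta_0)$ gives $\lambda_c\le\|\nabla\mathcal L_n(\theta_0)\|_\infty$. The penalties allowed by Lemma 2.1 of CLCL are therefore safe. The question concerns smaller penalties, such as those visited by cross-validation.

### 2.2. Arbitrary Labels Are Approximately Multi-Index

Gaussian comparison inequalities need most of the design to be independent of the labels. This fails when $\pi$ and $m$ depend on every direction of $X$. The next theorem restores it, without changing any label.

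**Theorem 2.1 (Multi-index approximation).** *Let $X\sim N(0,I_p)$, and let $L$ take at most $q$ values and depend on $X$ in any way. For $\epsilon\in(0,1)$ there are a deterministic subspace $S$ with $\dim S\le q/\epsilon^4$ and, on an extended probability space, $\bar X\sim N(0,I_p)$ such that:*

*(a) $P_{S^\perp}\bar X$ is independent of $(L,P_S\bar X)$.*

*(b) $\bar X=\sqrt{1-\epsilon^2}\,X+\epsilon N-D$, where $N\sim N(0,I_p)$, $\mathbb E(DD')\preceq4\epsilon^2I_p$ and $\mathbb E\|D\|^4\le48q/\epsilon^4$.*

*(c) For $n$ i.i.d. copies,*

$$
\mathbb E\|\mathbf X-\bar{\mathbf X}\|_{\rm op}\le4\epsilon(\sqrt n+\sqrt p)+3(qn)^{1/4}/\epsilon .
$$

*For fixed $q$ and $\epsilon$, we also have $\|\mathbf D\|_{\rm op}\le3\epsilon\sqrt n$ w.h.p., whatever the size of $p$.*

**Remark 2.2.** The subspace is a leading eigenspace of a Fisher information matrix, an idea used by Zahm et al. (2022). Their error bound involves the sum of the discarded eigenvalues, which need not be small here. Our error involves only the largest discarded eigenvalue. We obtain it from the standard synchronous coupling of diffusions.

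## 3. The Main Results for the Unpenalized Estimator

### 3.1. The Assumptions Required

**Assumption 3.1.** The following hold for a constant $C_0$.

(a) $X$ is Gaussian, and the eigenvalues of $\Sigma=\mathbb E(\Psi\Psi')$ lie in $[1/C_0,C_0]$.

(b) There are functions $\pi^*(X)\in[\delta,1]$ and $m^*(X)\in[0,1]$ such that $Y^*=m^*+T(Y-m^*)/\pi^*$ satisfies $\|\widetilde{\mathbf Y}-\mathbf Y^*\|_n=o_{\mathbb P}(1)$.

(c) The equation $\mathbb E[\Psi\{Y^*-b'(\Psi'\theta^*)\}]=0$ has a solution with $\|\theta^*\|\le C_0$.

**Remark 3.1.** If $\pi^*=\pi$ or $m^*=m$, then $\theta^*=\theta_0$. Assumptions 3.2 and 3.3 of CLCL imply (b) by a union bound. We need no nuisance rate and no sparsity.

Nuisance estimates fitted on an independent sample need not even be consistent. One can condition on that sample and take them to be $(\pi^*,m^*)$. For example, a known $\pi$ may be combined with any $[0,1]$-valued learner for $m$.

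Let $\mathcal I=[-Y^*,1-Y^*]$, and let $\mathcal U$ be the set of random variables $u=u(Z,G)\in\mathcal I$. Define the *overshoot* and the *noise level* by

$$
\omega=\|\operatorname{dist}(Y^*,[0,1])\|_{L_2},\qquad \nu=\|Y^*-m\|_{L_2}.
$$

When $(\pi^*,m^*)=(\pi,m)$, direct calculation gives

$$
\omega^2=\mathbb E\frac{m(1-m)(1-\pi)^2}{\pi},\qquad \nu^2=\mathbb E\frac{m(1-m)}{\pi}.
$$

### 3.2. The Threshold for the DDR Estimator

With $z_\theta=G+\Psi'\theta$, define

$$
\kappa^*=\min_{\theta\in\mathbb R^d}\ \sup_{\tau\ge0}\ \mathbb E\{z_\theta^2-\operatorname{dist}^2(z_\theta,\tau\mathcal I)\}.
$$

**Theorem 3.1 (Phase transition for DDR).** *Let Assumption 3.1 hold, let $\omega$ be bounded away from zero, and fix $\eta>0$.*

*(a) If $d/n\le\kappa^*-\eta$, then w.h.p. $\widehat\theta(0)$ exists, is unique, and has norm bounded by a constant.*

*(b) If $d/n\ge\kappa^*+\eta$, then w.h.p. $\inf_\theta\mathcal L_n(\theta)=-\infty$.*

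The quantity $\nu^2$ is the outcome-noise term in the efficiency bound for $\mathbb E(Y)$. It also governs existence. Let

$$
J=\min_\theta\mathbb E\{(G+\Psi'\theta)_+-Y\Psi'\theta\},
$$

which does not involve the missingness.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, if $(\pi^*,m^*)=(\pi,m)$, then $\nu^2-1\le J^2/\kappa^*\le\nu^2+2$.*

Under poor overlap, the estimator can therefore accommodate only about $nJ^2/\nu^2$ covariates.

### 3.3. Complete Cases and Complete Data

**Theorem 3.2 (Model-free Candès–Sur transition).** *Let Assumption 3.1(a) hold, let $\|\theta_0\|\le C_0$, and fix $\eta>0$. Put*

$$
\kappa_{\rm cc}=\min_{\theta\in\mathbb R^d}\mathbb E\big[T\{G-(2Y-1)\Psi'\theta\}_+^2\big].
$$

*Unpenalized logistic regression on the complete cases, with any positive weights, has a minimizer w.h.p. if $d/n\le\kappa_{\rm cc}-\eta$. It has none w.h.p. if $d/n\ge\kappa_{\rm cc}+\eta$.*

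**Remark 3.2.** Taking $T\equiv1$ gives the separability threshold for an arbitrary regression function $m$. If $m$ is logistic, Jensen's inequality restricts $\theta$ to the intercept and the true index. This recovers the formula of Candès and Sur (2020).

## 4. The Penalized Estimator: The End of the Regularization Path

Let $H\sim N(0,\Sigma/n)$. Consider pairs consisting of $u\in\mathcal U$ and a bounded random vector $w=w(H)\in\mathbb R^d$. Call a pair *admissible* if

$$
\mathbb Ew=\mathbb E(u\Psi),\qquad
\big\|\Sigma^{-1/2}\big(\|u\|_{L_2}H-w+\mathbb Ew\big)\big\|_{L_2}\le\mathbb E(uG).
$$

Let $\lambda^*$ be the infimum of $\operatorname{ess\,sup}\|w\|_\infty$ over admissible pairs. Here $w$ represents the empirical score. Its sampling noise is $\|u\|_{L_2}H$, and $\mathbb E(uG)$ measures how much of that noise the fitted values can cancel.

**Theorem 4.1 (The critical penalty).** *Under Assumption 3.1, for any sequence $d=d_n$,*

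$$
\lambda_c=\lambda^*+o_{\mathbb P}(r_n),\qquad r_n=\sqrt{\log(e+d/n)/n}.
$$

The formula simplifies in the regime $d\gg n$ that motivates CLCL.

**Corollary 4.1.** *Suppose also that $d/n\to\infty$ and that $\Sigma$ has unit diagonal. Put $\ell_n=\sqrt{2\log(d/n)/n}$. Then*

$$
\lambda_c=\inf_{\mu}\max\Big\{\|\mathbb E\{\Psi(Y^*-\mu)\}\|_\infty,\ \ell_n\|Y^*-\mu\|_{L_2}\Big\}+o_{\mathbb P}(\ell_n),
$$

*where $\mu=\mu(Z)$ ranges over $[0,1]$-valued functions. If $\pi^*=\pi$ or $m^*=m$, then*

$$
\omega-o_{\mathbb P}(1)\le\lambda_c/\ell_n\le\nu+o_{\mathbb P}(1).
$$

**Remark 4.1.** Suppose $d\ge n^{1+c}$ for some $c>0$, and $\omega$ is bounded away from zero. Then $\lambda_c$ has order $\sqrt{(\log d)/n}$, the order of the recommended penalty. The constant in front of that penalty decides whether the estimator exists.

## 5. An Example

Let $m=m^*\equiv1/2$ and $\pi^*=\pi$, with $\pi$ arbitrary. The symmetry $(Y,G)\mapsto(1-Y,-G)$ and convexity show that $\theta=0$ is optimal in both threshold formulas. Thus $\kappa_{\rm cc}=\mathbb E(\pi)/2$. With $\chi(x)=\mathbb E(G-x)_+^2$,

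$$
\kappa^*=1-\inf_{x\ge0}\mathbb E\big[2(1-\pi)\chi(x)+\pi\{\chi(x+x/\pi)+\chi(x-x/\pi)\}\big].
$$

Evaluating these formulas for two mechanisms, each hiding half the outcomes, gives:

| Propensity score | $\kappa_{\rm cc}$ | $\kappa^*$ |
|---|---|---|
| $\pi\equiv0.5$ | $0.25$ | $\approx0.27$ |
| $\pi\in\{0.1,0.9\}$, equally likely | $0.25$ | $\approx0.11$ |

So neither estimator always has the larger existence region.

In this example, the projection $\mu$ of $Y^*$ onto $[0,1]$ satisfies $\mathbb E(Y^*-\mu\mid X)=0$. Under the conditions of Corollary 4.1, we get $\lambda_c/\ell_n=\omega+o_{\mathbb P}(1)$.

## 6. Discussion

Pseudo outcomes preserve the curvature of the logistic loss, but they can destroy its minimizer. We have located this failure exactly, without a model for the outcome or the missingness. In practice $\lambda_c$ is the value of a linear program, so a tuning grid can be cut off there. Adding a ridge penalty or a norm constraint always restores existence.

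Our proofs use Gaussian covariates and the bounded range of $b'$. They do not cover other designs, the Poisson loss, or behavior exactly at the threshold. Theorem 2.1 involves no loss function, so it may also be useful for other statistics that are stable under operator-norm perturbations of the design.

# Supplementary Material

## Appendix A: Technical Tools

**(T1) Gordon's inequality** (Gordon, 1985; for this form, see the supplement of Miolane and Montanari, 2021). Let $\mathbf N\in\mathbb R^{n\times k}$, $g\in\mathbb R^n$ and $\tilde g\in\mathbb R^k$ have i.i.d. standard normal entries. Let $u\in\mathbb R^n$ and $v=(v_1,v_2)$, with $v_2\in\mathbb R^k$, range over compact sets. For continuous $\phi(u,v)$ and real $c$,

$$
\mathbb P\{\min\max(u'\mathbf Nv_2+\phi)\le c\}\le2\,\mathbb P\{\min\max(\|v_2\|g'u+\|u\|\tilde g'v_2+\phi)\le c\}.
$$

The minimum may be over either variable, with the maximum over the other.

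**(T2) Gaussian inequalities.** By the Poincaré inequality, a $K$-Lipschitz function of $h\sim N(0,I/n)$ has variance at most $K^2/n$. By Chevet's inequality, $\mathbb E\sup_v\|\mathbf Nv\|\le\sqrt n+\mathbb E\sup_v\tilde g'v$ when $v$ ranges over a subset of the unit ball.

**(T3) Laws of large numbers.** Consider i.i.d. averages indexed by a bounded set of bounded dimension. They converge uniformly if the summands and their Lipschitz constants have bounded second moments, by Chebyshev's inequality on a net. Empirical measures in bounded dimension with bounded sixth moments converge in the Wasserstein distance $W_2$ (Fournier and Guillin, 2015, Theorem 1). Both statements are uniform over the underlying law.

**(T4) Langevin diffusions** (Roberts and Tweedie, 1996, Theorem 2.1). Let $f$ be a smooth positive density such that $\nabla\log f$ has at most linear growth. Then $dV_t=\nabla\log f(V_t)\,dt+\sqrt2\,dB_t$ does not explode, and $f$ is invariant.

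## Appendix B: Proof of Lemma 2.1

We have $x_+=\max_{\mu\in[0,1]}\mu x$ and $0\le b(x)-x_+\le\log2$. This gives the first claim. The second is the minimax theorem. The conclusions follow because $R_n$ is positively homogeneous. ∎

## Appendix C: Proof of Theorem 2.1

**Smoothing.** Let $\alpha=\sqrt{1-\epsilon^2}$, and let $N\sim N(0,I_p)$ be independent of $(X,L)$. The vectors $X^\epsilon=\alpha X+\epsilon N$ and $\tilde N=\epsilon X-\alpha N$ are independent and standard normal, and $X=\alpha X^\epsilon+\epsilon\tilde N$.

Discard labels of probability zero, and put $q_l(x)=\mathbb P(L=l\mid X=x)$. Then

$$
f_l(x):=\mathbb P(L=l\mid X^\epsilon=x)=\mathbb E\,q_l(\alpha x+\epsilon\tilde N)
$$

is smooth and positive, with score

$$
s_l(x):=\nabla\log f_l(x)=\frac{\alpha}{\epsilon}\,\frac{\mathbb E\{\tilde N\,q_l(\alpha x+\epsilon\tilde N)\}}{f_l(x)}.
$$

Project onto the direction of $s_l(x)$, apply Jensen's inequality with weight $q_l/f_l$, and use $q_l\le1$. This gives $f_l\|s_l\|^k\le(k-1)\epsilon^{-k}$ for $k=2,4$. Summing over $l$, the vector $s=s_L(X^\epsilon)$ satisfies

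$$
\mathbb E\|s\|^2\le q/\epsilon^2,\qquad \mathbb E\|s\|^4\le3q/\epsilon^4.
$$

**The subspace.** Let $S$ be spanned by the eigenvectors of $\mathbb E(ss')$ with eigenvalue above $\epsilon^2$, and write $P_\perp=P_{S^\perp}$. The trace bound gives $\dim S\le q/\epsilon^4$. By construction, $\|v'P_\perp s\|_{L_2}\le\epsilon\|v\|$ for all $v$.

**The coupling.** Put $W=P_SX^\epsilon$ and $V_0=P_\perp X^\epsilon$. Given $(L,W)$, the density of $V_0$ on $S^\perp$ is proportional to $f_L(W+y)e^{-\|y\|^2/2}$. With an independent Brownian motion $B$ on $S^\perp$, run

$$
dV_t=\{P_\perp s_L(W+V_t)-V_t\}\,dt+\sqrt2\,dB_t .
$$

The function $\log f_l(x)+\alpha^2\|x\|^2/(2\epsilon^2)$ is the logarithm of a Laplace transform, so it is convex. It is also bounded above by a quadratic, so its gradient has linear growth. By (T4), $(L,W+V_t)$ has the law of $(L,X^\epsilon)$ for every $t$.

Take an independent standard normal $\bar V_0$ on $S^\perp$ and set

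$$
\bar V_t=e^{-t}\bar V_0+\sqrt2\int_0^te^{r-t}\,dB_r.
$$

This vector is standard normal on $S^\perp$ and independent of $(L,W)$. The Brownian terms cancel in

$$
D:=V_t-\bar V_t=e^{-t}(V_0-\bar V_0)+\int_0^te^{r-t}P_\perp s_L(W+V_r)\,dr .
$$

Choose $t$ so large that the first term has $L_4$ norm at most $\epsilon$. Stationarity and Minkowski's inequality give

$$
\|v'D\|_{L_2}\le2\epsilon\|v\|,\qquad \|D\|_{L_4}\le\epsilon+(3q)^{1/4}/\epsilon\le2(3q)^{1/4}/\epsilon.
$$

Finally, given $(L,X^\epsilon)$, draw $\bar X$ from the conditional law of $W+\bar V_t$ given $(L,W+V_t)$. Then $(L,X^\epsilon,\bar X)$ has the law of $(L,W+V_t,W+\bar V_t)$. This proves (a) and (b).

**The sample bound.** By independence,

$$
\mathbb E\|\mathbf D'\mathbf D/n-\mathbb E(DD')\|_F^2\le48q/(\epsilon^4n).
$$

This gives the last claim of (c), and also $\mathbb E\|\mathbf D\|_{\rm op}\le2\epsilon\sqrt n+3(qn)^{1/4}/\epsilon$. The first claim follows from $1-\alpha\le\epsilon$ and (T2). ∎

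## Appendix D: Common Reductions

Put $M=1/\delta$, so that $\mathcal I\subset[-M,M]$. Constants $c$ and $C$ may change between lines. They never depend on $n$, $\epsilon$ or $\eta$.

### D.1. Whitening and an interior point

Write $\Psi=A\xi$, where $\xi=(1,X_0')'$, $X_0\sim N(0,I_p)$ and $AA'=\Sigma$. We use the coordinates $v=A'\theta$, and regard $R_n$ as a function of $v$. The penalty becomes

$$
\|\theta\|_1=\Lambda(v):=\max_{w\in\mathcal B}w'v,\qquad \mathcal B=A^{-1}[-1,1]^d .
$$

**Lemma D.1.** *There is $c_0\in(0,1]$ such that every $z=\xi'v+\sigma G$ satisfies*

$$
\max_{u\in\mathcal U}\mathbb E(uz)=\mathbb E(z_+-Y^*z)\ge c_0(\|v\|^2+\sigma^2)^{1/2}.
$$

*Consequently, $\{(\mathbb E(u\xi),\mathbb E(uG)):u\in\mathcal U\}$ contains the centered ball of radius $c_0$.*

*Proof.* By Assumption 3.1(c), we may replace $Y^*$ by $b'(\Psi'\theta^*)$ in the expectation. The integrand is then at least $|z|/(1+e^{|\Psi'\theta^*|})$. By Cauchy–Schwarz, its mean is at least

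$$
(\mathbb E|z|^{1/2})^2/\,\mathbb E(1+e^{|\Psi'\theta^*|})\ge c_0\|z\|_{L_2},
$$

because $z$ and $\Psi'\theta^*$ are Gaussian. The set in the statement is convex and compact, and we have just bounded its support function from below. ∎

### D.2. A norm suited to every dimension

Let $h\sim N(0,I_d/n)$ and $\bar\lambda=C_1r_n$. Obtain $w_0(h)\in\bar\lambda\mathcal B$ by clipping each coordinate of $Ah$ at $\pm\bar\lambda$ and applying $A^{-1}$. Gaussian tails give

$$
\mathbb E\|h-w_0\|^2\le C(d/n)\exp(-n\bar\lambda^2/C).
$$

For a large enough constant $C_1$, therefore,

$$
\mathbb Ew_0=0,\qquad \|h-w_0\|_{L_2}\le c_0/(8M). \tag{D.1}
$$

Applying (T2) to $\operatorname{dist}(h,\bar\lambda\mathcal B)$ shows that, w.h.p., for all $v$,

$$
|h'v|\le\frac{c_0}{4M}\|v\|+\bar\lambda\Lambda(v)\le\|v\|_*,\qquad \|v\|_*:=\|v\|+\bar\lambda\Lambda(v). \tag{D.2}
$$

Also $\mathbb E\sup_{\|v\|_*\le1}h'v\le2$. By (T2), a standard Gaussian matrix then satisfies $\|\mathbf Nv\|_n\le C\|v\|_*$ for all $v$, w.h.p. If $d\le n$, we have $\|v\|_*\le C\|v\|$.

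### D.3. Replacing the data

Fix a small $\epsilon>0$, and round $Y^*$ to the nearest $\bar Y\in\epsilon\mathbb Z$. Apply Theorem 2.1 to $X_0$ and $L=\bar Y$, and put $\bar\xi=(1,\bar X')'$.

Enlarge $S$ by the intercept direction and by one deterministic vector, to be chosen below. This preserves Theorem 2.1(a), and $\dim S$ stays bounded in $n$. Write $v=v_S+v_\perp$, and note that $\|h_S\|=o_{\mathbb P}(1)$.

Theorem 2.1 and Section D.2 give, for all $v$,

$$
\|(\xi-\bar\xi)'v\|_{L_2}\le4\epsilon\|v\|,\qquad
\|(\boldsymbol\xi-\bar{\boldsymbol\xi})v\|_n\le C\epsilon\|v\|_*, \tag{D.3}
$$

where the second bound holds w.h.p. We also have $\|\boldsymbol\xi v\|_n\le C\|v\|_*$ and $\|\widetilde{\mathbf Y}-\bar{\mathbf Y}\|_n\le2\epsilon$ w.h.p. Hence, for all $v$ and all $\mu\in[0,1]^n$,

$$
\big|\langle\mu-\widetilde{\mathbf Y},\boldsymbol\xi v\rangle_n-\langle\mu-\bar{\mathbf Y},\bar{\boldsymbol\xi}v\rangle_n\big|\le C\epsilon\|v\|_* . \tag{D.4}
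$$

Let $\mathcal U_n=[0,1]^n-\bar{\mathbf Y}$. Conditionally on the labels and the $P_S\bar\xi_i$, (T1) compares $\langle u,\bar{\boldsymbol\xi}v\rangle_n$ with

$$
\mathcal A(u,v)=\big\langle u,\ \bar{\boldsymbol\xi}v_S+\|v_\perp\|g\big\rangle_n+\|u\|_n\,h'v_\perp ,
$$

where $g\sim N(0,I_n)$ and $h$ are independent of each other and of the data. Thus a lower bound on $\min\max\mathcal A$ that holds w.h.p. also holds w.h.p. for $\langle u,\bar{\boldsymbol\xi}v\rangle_n$. The same is true after adding a continuous function of $v$.

## Appendix E: Proofs for Section 3

### E.1. Proof of Theorem 3.1

**The population cone.** The set $\mathcal U$ is convex and weakly compact, and its elements have norm at least $\omega>0$. So $\mathcal K=\{\tau u:\tau\ge0,\ u\in\mathcal U\}$ is a closed convex cone. For $z=\xi'v+\sigma G$, let

$$
F(v,\sigma)=\max\{\mathbb E(uz):u\in\mathcal K,\ \|u\|_{L_2}\le1\}.
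$$

This is the length of the projection of $z$ onto $\mathcal K$, so

$$
F(v,\sigma)^2=\sup_{\tau\ge0}\mathbb E\{z^2-\operatorname{dist}^2(z,\tau\mathcal I)\}. \tag{E.1}
$$

The function $F$ is positively homogeneous and even in $\sigma$. With Lemma D.1, this gives

$$
F(v,\sigma)\ge|\sigma|\sqrt{\kappa^*},\qquad F(v,\sigma)\ge(c_0/M)(\|v\|^2+\sigma^2)^{1/2}. \tag{E.2}
$$

Since $F(0,1)\le1$, we have $\kappa^*\le1$. The minimum defining $\kappa^*$ is attained at some $v^*$ with $\|v^*\|\le M/c_0$. Include $v^*$ in $S$.

**The sample cone.** Let $\mathcal K_n$ be the cone generated by $\mathcal U_n$. Define $F_n$ in the same way as $F$, using $\mathcal K_n$ and $\bar{\boldsymbol\xi}v+\sigma g$. We claim that, w.h.p.,

$$
|F_n(v,\sigma)-F(v,\sigma)|\le C\epsilon(\|v\|+|\sigma|)\qquad\text{for all }v\in S,\ \sigma\in\mathbb R. \tag{E.3}
$$

By homogeneity, take $\|v\|+|\sigma|=1$. For small $\epsilon$, every element of $\mathcal U_n$ has norm at least $\omega/2$ w.h.p. The optimal $\tau$ in the sample version of (E.1) is therefore bounded. By (T3), $F_n$ is uniformly within $o_{\mathbb P}(1)$ of the population function defined from $(\bar\xi,\bar Y)$.

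That function is within $C\epsilon$ of $F$. This follows from (D.3) and the formula

$$
F(v,\sigma)=\sup_{\mu}\frac{[\mathbb E\{(\mu-Y^*)z\}]_+}{\|\mu-Y^*\|_{L_2}},
$$

whose denominator is at least $\omega$. By (E.1), $\mu$ may range here over all $[0,1]$-valued variables on the extended space. This proves (E.3).

**Part (a).** We have $\sqrt{d/n}\le(1-\eta/2)\sqrt{\kappa^*}$ and $\|h\|=\sqrt{d/n}+o_{\mathbb P}(1)$. By (E.2) and (E.3), w.h.p. every unit vector $v$ satisfies

$$
\max_{u\in\mathcal K_n,\ \|u\|_n\le1}\mathcal A(u,v)
\ge F_n(v_S,\|v_\perp\|)-\|h\|\|v_\perp\|
\ge\frac{\eta c_0}{2M}-C\epsilon .
$$

Take $\epsilon$ small relative to $\eta$ and apply (T1). Rescale the maximizing $u$ into $\mathcal U_n$, which multiplies it by at least $\omega/2$. Then (D.4) gives $R_n(v)\ge c\eta\|v\|$ for all $v$.

It follows that the design has full column rank, and that $\mathcal L_n$ is coercive and strictly convex. Its minimizer satisfies $c\eta\|\widehat v\|\le\mathcal L_n(0)=\log2$.

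**Part (b).** If $d\ge n$, then $\boldsymbol\xi$ has rank $n$ almost surely. Some $\widetilde Y_i$ lies outside $[0,1]$ w.h.p., so $\lambda_c>0$.

Suppose $d<n$, and take $v=-v^*+h_\perp/\|h_\perp\|$. W.h.p., every $u\in\mathcal K_n$ with $\|u\|_n=1$ satisfies

$$
\mathcal A(u,v)\ge\|h_\perp\|-F_n(v^*,-1)\ge\sqrt{d/n}-\sqrt{\kappa^*}-C\epsilon\ge\eta/2-C\epsilon .
$$

Apply (T1), minimizing over these $u$ and maximizing over $\|v\|\le1+M/c_0$. For small $\epsilon$ we obtain

$$
\|\bar{\boldsymbol\xi}'u/n\|\ge c\eta\|u\|_n\qquad\text{for all }u\in\mathcal K_n. \tag{E.4}
$$

On $\mathcal U_n$ the right side is at least $c\eta\omega/2$. By (D.4), $\lambda_c>0$. Lemma 2.1 completes the proof. ∎

### E.2. Proof of Theorem 3.2

Apply Theorem 2.1 with the exact label $L=(T,TY)$. Let $\mathcal K$ consist of those $u$ that vanish when $T=0$ and satisfy $(1-2Y)u\ge0$. Define $\mathcal K_n$ likewise. Now

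$$
F(v,\sigma)^2=\mathbb E[T\{(1-2Y)z\}_+^2],\qquad \min_vF(v,1)^2=\kappa_{\rm cc}.
$$

Ignorability and positivity give $F\ge\delta\,\mathbb E(z_+-Yz)$. The proof of Lemma D.1, with $Y$ in place of $Y^*$, then gives (E.2). Since $F_n^2$ is a sample average, (E.3) follows from (T3) and (D.3). Both applications of (T1) in Section E.1 go through.

Below the threshold, (D.3) shows that each $v\ne0$ has $\langle u,\boldsymbol\xi v\rangle_n>0$ for some $u\in\mathcal K_n$. So $v$ strictly misclassifies a complete case, and the loss is coercive.

Above the threshold, a minimizer would give a nonzero vector of weighted residuals $u\in\mathcal K_n$ with $\boldsymbol\xi'u=0$. For $d<n$ this contradicts (E.4) and (D.3). For $d\ge n$ it contradicts $\operatorname{rank}\boldsymbol\xi=n$. ∎

### E.3. Proof of Proposition 3.1

Let $\mathcal U_0=\{u\in\mathcal U:\mathbb E(u\xi)=0\}$. The minimax theorem, with weak compactness in $u$, gives

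$$
J=\max_{u\in\mathcal U_0}\mathbb E(uG),\qquad \sqrt{\kappa^*}=\max_{u\in\mathcal U_0}\frac{\mathbb E(uG)}{\|u\|_{L_2}}.
$$

For $u=\mu-Y^*$,

$$
\|u\|_{L_2}^2=\nu^2+\|\mu-m\|_{L_2}^2-2\,\mathbb E\{(\mu-m)(Y^*-m)\}.
$$

Since $|\mu-m|\le1$ and $\mathbb E|Y^*-m|=2\,\mathbb E\{m(1-m)\}\le1/2$, this lies in $[\nu^2-1,\nu^2+2]$. ∎

## Appendix F: Proofs for Section 4

In whitened coordinates, $\lambda^*$ is the infimum of those $\lambda$ for which some $u\in\mathcal U$ and $w(h)\in\lambda\mathcal B$ satisfy

$$
\mathbb Ew=\mathbb E(u\xi),\qquad \big\|\,\|u\|_{L_2}h-w+\mathbb Ew\big\|_{L_2}\le\mathbb E(uG).
$$

We first show that an almost admissible pair can be corrected at small cost.

**Lemma F.1.** *Let $0<\zeta\le c_0/4$ and $t\ge0$. Suppose $w(h)\in\lambda\mathcal B$ and a possibly randomized $u\in\mathcal I$ satisfy*

$$
\|u\|_{L_2}\le t+\zeta,\qquad \|\mathbb E(u\xi)-\mathbb Ew\|\le\zeta,\qquad \|th-w+\mathbb Ew\|_{L_2}\le\mathbb E(uG)+\zeta .
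$$

*Then $\lambda^*\le\lambda+C\zeta\bar\lambda$.*

*Proof.* Replace $u$ by $\mathbb E(u\mid Z,G)$, and let $a=4\zeta/c_0$. Lemma D.1 provides $u_0\in\mathcal U$ with

$$
\mathbb E(u_0\xi)=\frac{1-a}{a}\{\mathbb Ew-\mathbb E(u\xi)\},\qquad \mathbb E(u_0G)=\frac{3c_0}4 .
$$

Set

$$
u_1=(1-a)u+au_0,\qquad w_1=(1-a)w+2aMw_0,\qquad t_1=(1-a)t+2aM.
$$

Then $\mathbb Ew_1=\mathbb E(u_1\xi)$ and $\|u_1\|_{L_2}\le t_1$. By (D.1),

$$
\|t_1h-w_1+\mathbb Ew_1\|_{L_2}\le(1-a)\mathbb E(uG)+ac_0/2\le\mathbb E(u_1G).
$$

Shrink $w_1$ towards its mean by the factor $\|u_1\|_{L_2}/t_1$. The result stays in $(\lambda+2aM\bar\lambda)\mathcal B$ and forms an admissible pair with $u_1$. ∎

The same construction with $a=1$ shows that $\lambda^*\le2M\bar\lambda$.

### F.1. Proof of Theorem 4.1: the upper bound

Let $\lambda=\lambda^*+\epsilon\bar\lambda$, and take an admissible pair at this level. Write $\beta=\mathbb E(u\xi)$, $\gamma=\mathbb E(uG)$ and $t=\|u\|_{L_2}$. Include $\beta$ in $S$.

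**A Lipschitz choice of $w$.** Replace $w$ by a minimizer of

$$
\|th-w+\mathbb Ew\|_{L_2}^2+n\|\mathbb Ew-\beta\|^2
$$

over $\lambda\mathcal B$-valued functions. A minimizer exists by weak compactness, and the minimum is at most $\gamma^2\le M^2$. The first-order condition says that $w(h)$ is the Euclidean projection onto $\lambda\mathcal B$ of $th+\mathbb Ew-n(\mathbb Ew-\beta)$.

Hence $\varrho(h)=th-w+\mathbb Ew$ is centered and $t$-Lipschitz. By (T2) and the bound on the minimum,

$$
\|\varrho\|\le\gamma+o_{\mathbb P}(1),\qquad \|\varrho_S\|=o_{\mathbb P}(1),\qquad \|\mathbb Ew-\beta\|=o(1).
$$

**First bound on $R_n$.** The vector with entries $\bar u_i=u(Z_i,g_i)+Y_i^*-\bar Y_i$ belongs to $\mathcal U_n$. By (T3), (D.2) and (D.3), w.h.p. for all $v$,

$$
\mathcal A(\bar u,v)\ge(\beta+th)'v+\gamma\|v_\perp\|-C\epsilon\|v\|_*\ge-\lambda\Lambda(v)-C\epsilon\|v\|_* .
$$

The last step uses $\beta+th=w+\varrho+(\beta-\mathbb Ew)$. Applying (T1) on $\{\|v\|_*=1\}$, and then (D.4), gives

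$$
R_n(v)+\lambda\Lambda(v)\ge-C\epsilon\|v\|_* . \tag{F.1}
$$

**Second bound on $R_n$.** Choose instead the $u\in\mathcal U_n$ that maximizes the first term of $\mathcal A(u,v)$. By Lemma D.1, (D.3) and (T3), that term is at least $(c_0-C\epsilon)\|v\|$. Since $\|u\|_n\le2M$, (D.2) gives

$$
\max_{u\in\mathcal U_n}\mathcal A(u,v)\ge(c_0/2-C\epsilon)\|v\|-2M\bar\lambda\Lambda(v).
$$

For small $\epsilon$, (T1) and (D.4) now give

$$
R_n(v)+3M\bar\lambda\Lambda(v)\ge(c_0/4)\|v\|_* . \tag{F.2}
$$

Average (F.1) and (F.2), giving (F.2) a weight equal to a large constant times $\epsilon$. This yields $R_n+(\lambda^*+C\epsilon\bar\lambda)\Lambda\ge0$. By Lemma 2.1, $\lambda_c\le\lambda^*+C\epsilon\bar\lambda$ w.h.p.

### F.2. Proof of Theorem 4.1: the lower bound

Fix $\eta>0$ and let $\lambda=\lambda^*-\eta\bar\lambda$. We may assume $\lambda\ge0$. Let $C_2$ exceed the constant in (D.4). By (T1) and (D.4), we have $\lambda_c>\lambda$ w.h.p. provided that the event

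$$
\min_{u\in\mathcal U_n}\ \max_{\|v\|_*\le1}\{\mathcal A(u,v)-\lambda\Lambda(v)\}\le C_2\epsilon \tag{F.3}
$$

has probability tending to zero. We prove this for $\epsilon$ small relative to $\eta$.

**Reduction to finitely many triples.** Let $\bar u\in[-\bar Y,1-\bar Y]$ range over randomized functions of $V=(\bar Y,P_S\bar\xi,G)$. The triples

$$
(\beta,\gamma,t)=\big(\mathbb E(\bar uP_S\bar\xi),\ |\mathbb E(\bar uG)|,\ \|\bar u\|_{L_2}\big)
$$

form a bounded set of bounded dimension. Fix an $\epsilon$-net of this set, of size bounded in $n$.

By (T3), the empirical law of the $(\bar Y_i,P_S\bar\xi_i,g_i)$ is w.h.p. within $\epsilon$ of the law of $V$ in $W_2$. Use this to couple a uniform index $i$ with $V$. For any $u\in\mathcal U_n$, take $\bar u=u_i+\bar Y_i-\bar Y$. This shows that the empirical triple of $u$ is within $C\epsilon$ of a net point.

By (D.2), up to an event of vanishing probability, (F.3) therefore implies that some net point satisfies

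$$
(\beta+th)'v\le\gamma\|v_\perp\|+\lambda\Lambda(v)+C_3\epsilon\|v\|_*\qquad\text{for all }v.
$$

Let $\lambda_1=\lambda+C_3\epsilon\bar\lambda$, and let $B_\perp$ be the unit ball of $S^\perp$. The right side is a support function, so the inequality says that

$$
\Gamma(h):=\operatorname{dist}(\beta+th,\ \lambda_1\mathcal B+\gamma B_\perp)\le C_3\epsilon .
$$

By (T2), $\operatorname{Var}\Gamma=O(1/n)$. It thus suffices to show that $\|\Gamma\|_{L_2}>\zeta:=2C_3\epsilon$ at every net point.

**A small $\Gamma$ gives an almost admissible pair.** Suppose $\|\Gamma\|_{L_2}\le\zeta$. Choose $w(h)\in\lambda_1\mathcal B$ measurably from a nearest point. Put $\varrho=th-w+\mathbb Ew$ and $y=(\mathbb Ew)_\perp$. Separating means and fluctuations in $S$ and $S^\perp$ gives

$$
\|\beta-(\mathbb Ew)_S\|\le\zeta,\qquad \|\varrho_S\|_{L_2}\le\zeta,\qquad \|y\|^2+\|\varrho_\perp\|_{L_2}^2\le(\gamma+\zeta)^2 .
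$$

Define $\varphi$ by $\sin\varphi=\|y\|/(\gamma+\zeta)$ and $\cos\varphi\ge0$. Then $\|\varrho\|_{L_2}\le\gamma\cos\varphi+2\zeta$.

Take a function $\bar u$ that represents the net point. After changing the sign of its argument $G$ if needed, $\mathbb E(\bar uG)=\gamma$. Now replace that argument by

$$
G\cos\varphi+\frac{y'\bar\xi}{\gamma+\zeta}.
$$

By Theorem 2.1(a), this variable is standard normal and independent of $(\bar Y,P_S\bar\xi)$. Gaussian regression shows that the resulting $\bar u_1$ satisfies

$$
\|\bar u_1\|_{L_2}=t,\qquad \mathbb E(\bar u_1G)=\gamma\cos\varphi,\qquad \mathbb E(\bar u_1\bar\xi)=\beta+\frac{\gamma}{\gamma+\zeta}\,y .
$$

The last vector is within $2\zeta$ of $\mathbb Ew$. By (D.3), the pair $(\bar u_1+\bar Y-Y^*,\,w)$ meets the conditions of Lemma F.1 with tolerance $C\epsilon$. Hence $\lambda^*\le\lambda+C\epsilon\bar\lambda$, which is false when $C\epsilon<\eta$.

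Since $\eta$ here and $\epsilon$ in Section F.1 are arbitrary, Theorem 4.1 follows. ∎

### F.3. Proof of Corollary 4.1

We use the original coordinates, in which each $H_j\sim N(0,1/n)$. Let $\lambda^\circ$ be the infimum in the corollary, and put $x=\sqrt{2\log(d/n)}$. For $u\in\mathcal U$, the quantities $t=\|u\|_{L_2}$ and $\beta=\mathbb E(u\Psi)$ satisfy $t\le M$ and $\|\beta\|\le C$. Fix $\eta\in(0,1)$.

**Lower bound.** An admissible pair with $\|w\|_\infty\le\lambda$ has $\|\beta\|_\infty\le\lambda$ and $\|tH-w\|_{L_2}\le C$. Therefore

$$
(d/n)\,\mathbb E(t|G|-\sqrt n\lambda)_+^2\le C .
$$

If $\lambda\le(t-\eta)\ell_n$, the left side is at least

$$
e^{x^2/2}(\eta x/2)^2\,\mathbb P\{|G|\ge(1-\eta/(2M))x\},
$$

which diverges. So $\lambda>(t-\eta)\ell_n$ for large $n$. Averaging $u$ over $G$ preserves $\beta$ and does not increase $t$. Thus $\lambda^*\ge\lambda^\circ-\eta\ell_n$.

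**Upper bound.** Take $u=\mu-Y^*$ attaining $\lambda^\circ$ to within $\eta\ell_n$. At most $C/(\eta\ell_n)^2=o(n)$ coordinates have $|\beta_j|>\eta\ell_n$. On these, set $w_j=\beta_j$. On the others, set $w_j=\beta_j+t\bar H_j$, where $\bar H_j$ is $H_j$ clipped at $\pm\ell_n$.

Then $\mathbb Ew=\beta$ and $\|w\|_\infty\le\lambda^\circ+2\eta\ell_n$. Since $\mathbb E(|G|-x)_+^2\le Cx^{-3}e^{-x^2/2}$, we also have $\|tH-w+\beta\|_{L_2}=o(1)$. Lemma F.1 gives $\lambda^*\le\lambda^\circ+2\eta\ell_n+o(\ell_n)$.

Theorem 4.1 now gives the formula for $\lambda_c$. For the final claim, every $\mu$ has $\|Y^*-\mu\|_{L_2}\ge\omega$. If either nuisance function is correct, $\mu=m$ makes the first term of the maximum zero. ∎
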